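\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Mask}{\mathcal{M}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\ii}{\mathrm{i}}

\title{One-Pass AUC Optimization and Halfspace Learning Need\\ Nearly Quadratic Memory or Superpolynomially Many Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient methods for AUC optimization keep little information between examples, but their guarantees deteriorate with the conditioning of the problem. The known methods that are insensitive to conditioning store about $d^2$ numbers in dimension $d$. We prove that this price cannot be avoided. For every $\epsilon\in(0,1]$, we construct pairs of Gaussian classes that are linearly separable with words of $b=\mathrm{poly}(d)$ bits. A learner with $O(d^2)$ words of memory reaches AUC $0.99$ from $O(d)$ examples. Every one-pass learner with $d^{2-\epsilon}$ words has expected AUC at most $1/2+2^{-d}$, even after $d^{\Omega(\epsilon^2\log d)}$ independent examples. The learner may be randomized, computationally unbounded and semi-supervised, and it may output any nonlinear scorer. The same bound holds for learning halfspaces and for noiseless linear regression with Gaussian covariates. Hence no regression algorithm with $d^{2-\epsilon}$ words of memory has a sample complexity polynomial in $d$ and in the logarithm of the condition number. The proof shows that, once its input is hidden under a random linear mask, a memory-bounded computation depends on that input essentially only through low-rank frequencies, and it applies this fact recursively.
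\end{abstract}

\section{Introduction}

The area under the ROC curve (AUC) is a standard criterion for scoring functions, especially when the classes are imbalanced. It is often optimized on data that are too numerous to store. This is typical of semi-supervised learning, where unlabeled examples arrive almost without limit \cite{sakai,xie}. Memory has therefore become a main concern in the design of AUC algorithms \cite{survey}.

The one-pass method of Gao et al.\ \cite{gao} keeps $d\times d$ covariance matrices, or low-rank approximations of them. SOLAM \cite{ying} and FSAUC \cite{liu} keep $O(d)$ numbers. For nonlinear semi-supervised problems, Shi et al.\ \cite{shi} extend doubly stochastic gradients \cite{dai} to an algorithm, QSG-S2AUC, that keeps $O(t)$ coefficients after $t$ iterations and has squared error $O(1/t)$.

The constants in such rates depend polynomially on the norm of the target or on the inverse of the regularization parameter. When the data have $b$-bit coordinates, these quantities can be exponential in $b$, even for linearly separable classes. Yet a separable problem is easy with enough memory: one stores $O(d)$ examples and solves a linear program. This leads to a basic question. \emph{Can a learner use much less than $d^2$ words of memory and still succeed from $\mathrm{poly}(d,b)$ examples?} Sharan, Sidford and Valiant \cite{ssv} raised the corresponding question about memory and conditioning for linear regression.

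Existing techniques do not answer it. The superpolynomial bounds in the line of Raz \cite{raz,grt} concern problems, such as parity learning, that are hard for statistical queries. Halfspaces are learnable from polynomially many statistical queries \cite{bfkv}. Lower bounds for optimization oracles \cite{marsden,blanchard} use an oracle that withholds information until it receives a suitable query. A random example cannot do this, because its law does not depend on the learner.

We show that the answer is no. Our instances hide the label under about $\log d$ nested Gaussian masks of very different magnitudes, and we prove that each mask multiplies the required number of examples by a power of $d$. Table~\ref{tab:bounds} places the result among earlier bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Result} & \textbf{Reference} & \textbf{Memory} & \textbf{Number of examples}\\
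\midrule
Linear programming & \cite{blumer} & $O(d^2)$ words & $O(d)$ suffice\\
Perceptron & \cite{novikoff} & $O(d)$ words & $2^{O(b)}$ suffice\\
Isotropic regression to error $\delta$ & \cite{ssv} & $d^2/4$ bits & $\Omega(d\log\log(1/\delta))$ needed\\
Linear prediction on a fixed data set & \cite{dks} & $o(d^2)$ bits & fails on streams of length $\Theta(d)$\\
\midrule
AUC, halfspaces, regression & Theorem~\ref{thm:main} & $d^{2-\epsilon}$ words & $d^{\Omega(\epsilon^2\log d)}$ needed\\
\bottomrule
\end{tabular}
\caption{Memory and sample bounds for one-pass linear prediction. The first two rows are upper bounds for the separable instances of this paper.}
\label{tab:bounds}
\end{table}

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove that one-pass AUC optimization from polynomially many examples needs $d^2/2^{O(\sqrt{\log d})}$ words of memory, while $O(d^2)$ words suffice. The lower bound holds even if the goal is only to beat a random ranking.
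\item We prove the same lower bound for noiseless halfspaces and noiseless linear regression. To our knowledge, these are the first superpolynomial sample lower bounds for either problem against learners with superlinear memory.
\item We introduce two tools. A masking lemma turns a memory bound into a rank bound. A resampling lemma turns the rank bound into a formula that involves few examples, so that the masking lemma can be applied again.
\end{enumerate}

\section{Related Works}

\subsection{Large Scale AUC Optimization}
Buffer methods compare each new example with a small stored sample \cite{zhao,kar}. Other methods use the algebra of the square loss \cite{gao,ying,liu}, or regenerate random features from their seeds \cite{dai,shi}. Yang and Ying \cite{survey} survey the area. When run on fresh examples, all of these are learners in the sense of Section~\ref{sec:model}.

\subsection{Memory Lower Bounds}
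Steinhardt, Valiant and Wager \cite{svw} conjectured, and Raz \cite{raz} proved, that parity learning needs quadratic memory or exponentially many examples. For regression with isotropic Gaussian covariates, Sharan et al.\ \cite{ssv} proved the bound in Table~\ref{tab:bounds}. They conjectured that subquadratic memory forces a polynomial dependence on the condition number. Dagan, Kur and Shamir \cite{dks} proved quadratic memory bounds for linear separation and least squares on a given short stream. Their bounds do not constrain a learner that can keep drawing examples.

Marsden et al.\ \cite{marsden} and Blanchard \cite{blanchard} proved trade-offs between memory and the number of oracle queries. Blanchard's bound uses a hierarchy of subspaces whose costs multiply. Kelner et al.\ \cite{kelner} gave small-memory gradient methods for objectives with several scales, at a cost exponential in the number of scales. These two works suggested the shape of our instances.

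\subsection{Sources of the Techniques}
The recursion over blocks of time follows the pattern of Nisan's generator \cite{nisan}. Lemma~\ref{lem:pieces} is a continuous, anisotropic version of the density-restoring partitions used in communication complexity \cite{glmwz,gpw}, and Lemma~\ref{lem:mask} plays the role of a lifting theorem. Its Fourier estimates are relatives of the inner-product extractor \cite{cg} and of Kaufman's projection argument \cite{kaufman}. Lemma~\ref{lem:resample} uses the classical inversion of G{\aa}rding--Gindikin integrals, known from Radon transforms on Grassmannians \cite{gr}. We prove the versions that we need.

\section{Preliminaries}

\subsection{Semi-Supervised AUC Optimization}
Let $p^+$ and $p^-$ be the distributions of the two classes on $\R^d$. For a Borel scorer $f:\R^d\to\R$ and independent $x^p\sim p^+$, $x^n\sim p^-$, put
\[
\AUC(f)=\Pr[f(x^p)>f(x^n)]+\tfrac12\Pr[f(x^p)=f(x^n)].
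\]
As in \cite{shi}, each step supplies a fresh independent triplet $(x^p,x^n,x^u)$, where $x^u\sim\pi p^++(1-\pi)p^-$. The prior $\pi$ is arbitrary. Our bounds hold even if $\pi$ and the label of $x^u$ are revealed. Since the learner may ignore part of a triplet, they cover supervised and positive-unlabeled learning as well.

\subsection{Memory-Bounded Learners}\label{sec:model}
A \emph{one-pass algorithm with $M$ bits} has $2^M$ states. At step $t$ it changes state according to a stochastic matrix, which is an arbitrary Borel function of $t$ and of the current triplet. A \emph{learner} outputs a scorer determined by its final state. A \emph{tester} accepts or rejects according to its final state.

Examples are read with infinite precision, and computation within a step is free. Read-only random seeds are also free: our bounds hold on average over a fixed distribution of instances, so we may condition on the seeds.

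\subsection{Notation and Blind Measures}
Logarithms have base $2$. We write $|X|$ for the Frobenius norm, $\|X\|_{\op}$ for the spectral norm, and $\Ball$ for the Frobenius unit ball of the matrix space at hand. For matrices indexed by states, $\|\cdot\|$ is the largest $\ell_1$ norm of a row. This norm is submultiplicative and equals $1$ on stochastic matrices. The total variation norm of a signed measure is $\|\nu\|_1$. We put
\[
\Delta(W)=\det(I+W^\top W)^{1/2}=\det(I+WW^\top)^{1/2}\ \ge\ \max\{1,|W|\}.
\]

The symbol $\Gamma$ denotes a factor of at most $\exp(d^{O(1)})$ that depends only on $d$. It may change from line to line. In particular, it never depends on $M$ or on the small parameters $\rho$, $\tau$ and $\eta$ below.

\begin{definition}
A finite signed measure $\nu$ on a space of matrices is \emph{$R$-blind} if $\int e^{\ii\langle \Xi,Z\rangle}d\nu(Z)=0$ for every matrix $\Xi$ of rank at most $R$.
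\end{definition}

The image of an $R$-blind measure under a map $Z\mapsto YZG$ is again $R$-blind, because $Y^\top\Xi G^\top$ has rank at most that of $\Xi$. Moreover, let $P$ and $Q$ be orthogonal projections whose coranks sum to at most $R$. Then
\begin{equation}\label{eq:blind}
\int f(Z-PZQ)\,d\nu(Z)=0\qquad\text{for every bounded Borel }f.
\end{equation}
Indeed, $\Xi-P\Xi Q=(I-P)\Xi+P\Xi(I-Q)$ has rank at most $R$. So the image of $\nu$ under $Z\mapsto Z-PZQ$ has Fourier transform zero.

\section{Nested Gaussian Masks}

\subsection{Parameters}
The construction depends on a number $q$, the factor by which the memory falls short of $d^2$ words. We assume $q_0\le q\le d$, where $q_0$ is a large absolute constant. Let $L=d^{C}$, where $C$ is a large absolute integer, and set
\[
\rho=2^{-L},\qquad b=L\lfloor\log q\rfloor,\qquad M=\lfloor d^2b/q\rfloor,\qquad k=\lfloor(\log q)/20\rfloor .
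\]
A \emph{word} has $b$ bits. The dimensions are
\[
d_k=2\lfloor d/(2\cdot 32^k)\rfloor,\qquad d_j=32^{k-j}d_k\quad(0\le j\le k),\qquad d_{k+1}=1,\qquad m_j=d_{j-1}-d_j.
\]
If $d_0<d$, we append $d-d_0$ independent standard Gaussian coordinates to each example. An algorithm can generate these itself, so we omit them from now on. Finally, let
\[
R=2\lceil 3dq^{-3/4}\log q\rceil,\qquad K=\lfloor d_k/R\rfloor,\qquad B=KR.
\]
We have $d_k\ge dq^{-1/4}/2$, $R\le 8dq^{-3/4}\log q$ and $(M+L+4)/L\le 2d^2(\log q)/q$. For large $q_0$, it follows that $K\ge q^{1/3}$ and that, for $1\le j\le k$,
\begin{equation}\label{eq:param}
4\le R\le d_k-2,\qquad B\le d_j=\frac{m_j}{31},\qquad R\ge\frac{40(M+L+4)}{m_jL},\qquad K^k\ge 1+q^{(\log q)/100}.
\end{equation}

\subsection{The Hard Instances}
For $1\le j\le k+1$, draw $S_j$ uniformly from $\Ball\subset\R^{d_j\times m_j}$, independently. For a matrix $Y$ with $d_j$ rows, define
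\[
\Mask_j(Y)=\begin{pmatrix}I_{m_j}&0\\ S_j&\rho Y\end{pmatrix}.
\]
Thus an inner Gaussian vector $v=Yg$ is replaced by $(u,\,S_ju+\rho v)$, where $u$ is a fresh standard Gaussian vector. The term $S_ju$ masks $\rho v$. For $z\in\{0,1\}$, regarded as a $1\times1$ matrix, let
\[
Y_z=\Mask_1\circ\cdots\circ\Mask_{k+1}(z).
\]
The last column of $Y_1$ is $\rho^{k+1}e$, where $e$ is the last coordinate vector. The matrix $Y_0$ is $Y_1$ with that column set to zero. The two classes are
\begin{equation}\label{eq:classes}
p^{\pm}=\mathcal N\big(\pm\rho^{k+2}e,\ Y_0Y_0^\top\big).
\end{equation}
Algorithm~\ref{alg:sample} samples from them. Running it with $y\sim\mathcal N(0,1)$ in place of $y=\pm1$ defines our \emph{regression instance}.

\begin{algorithm}[ht]
\caption{Drawing an example with label $y$}\label{alg:sample}
\begin{algorithmic}[1]
\STATE Set $x=\rho y$.
\FOR{$j=k+1,k,\dots,1$}
\STATE Draw $u\sim\mathcal N(0,I_{m_j})$ and replace $x$ by $(u,\,S_ju+\rho x)$.
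\ENDFOR
\STATE Return $x$.
\end{algorithmic}
\end{algorithm}

These instances are noiseless and linear. Let $\bar Y=Y_1\,\mathrm{diag}(1,\dots,1,\rho)$. Then $x=\bar Y(g,y)$ with $g$ standard Gaussian in $\R^{d_0-1}$. Hence $y=\langle w^*,x\rangle$, where $w^*$ is the last row of $\bar Y^{-1}$. The block form gives
\begin{equation}\label{eq:norms}
\|\Mask_j(Y)\|_{\op}\le 2+\rho\|Y\|_{\op},\qquad \|\Mask_j(Y)^{-1}\|_{\op}\le 2\max\{1,\|Y^{-1}\|_{\op}/\rho\}.
\end{equation}
Therefore $\|\bar Y\|_{\op}\le3$ and $|w^*|\le\|\bar Y^{-1}\|_{\op}\le(2/\rho)^{k+2}\le 2^{b/4}$. The covariance of the regression instance has condition number at most $2^b$. The classes \eqref{eq:classes} remain separated by $w^*$ after every coordinate is rounded to $b$ binary places.

In particular, a learner with $O(d^2)$ words can store $O(d)$ rounded examples of each class and output a consistent halfspace. By the VC bound \cite{blumer}, its expected AUC is at least $0.99$.

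\section{Lower Bound Analysis}

We state four lemmas and then the two theorems. The lemmas and Theorem~\ref{thm:test} are proved in the Appendix. The first lemma splits a bounded density into pieces that are well spread after rescaling.

\begin{lemma}[Spread pieces]\label{lem:pieces}
Let $n,p\le d$, $0<\theta<n$ and $0<\tau<1$. Let $\psi:\R^{n\times p}\to[0,1]$ be Borel and vanish outside a translate of $\Ball$. Then $\psi$ is a finite sum $\psi_0+\sum_{i\ge1}\psi_i$ of nonnegative Borel functions, where $\int\psi_0\le\tau$ and each $\psi_i$ with $i\ge1$ has the following properties.
\begin{enumerate}
\item[(a)] It vanishes outside a set $X_i+\Ball\Lambda_i$, where $\|\Lambda_i\|_{\op}\le1$ and $|\det\Lambda_i|^\theta\ge\tau/12$.
\item[(b)] Let $X$ have density proportional to $\psi_i$, and let $H'$ consist of any $m$ fixed rows of $H=(X-X_i)\Lambda_i^{-1}$. Then, for all matrices $W,\Xi$ of matching sizes,
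\[
\E\exp(-|H'W-\Xi|^2/4)\le\Gamma\,\Delta(W)^{\theta-m}.
\]
\end{enumerate}
\end{lemma}

The next lemma is the only place where the memory bound is used. Consider a computation that reads a batch $(A,SA+Z)$, where $Z$ is tiny. Its initial state may know a few rows of $S$, and these expose a few rows of $Z$. Its final state may store a few columns of the batch, and these expose a few columns of $Z$ to anyone who knows $S$. The lemma says, in dual form, that little else is exposed.

\begin{lemma}[Masking]\label{lem:mask}
Let $B\le a\le m/30$, $m+a\le d$, $\rho=2^{-L}$ and $R\ge40(M+L+4)/(mL)$. Let $\Psi(A,V)$ be a Borel function of $A\in\R^{m\times B}$ and $V\in\R^{a\times B}$ whose values are $2^M\times2^M$ matrices. Suppose that $\|\Psi\|\le1$, and that $\Psi=0$ when $|A|>1$. Let $\nu$ be an $R$-blind measure on $\rho\Ball\subset\R^{a\times B}$. If $S$ is uniform on $\Ball\subset\R^{a\times m}$, then
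\[
\E_S\Big\|\iint\Psi(A,SA+Z)\,dA\,d\nu(Z)\Big\|\le\Gamma\rho^{1/2}\|\nu\|_1 .
\]
\end{lemma}

\begin{remark}
The maximum over initial states is inside the expectation. So the initial state may contain any $M$ bits of information about $S$. This is what allows us to compose blocks of time.
\end{remark}

Lemma~\ref{lem:mask} handles fewer than $d$ examples, whereas our blocks will contain far more. The third lemma closes this gap. An \emph{$n$-sample function} is a function $F(Y)=\E\,\Phi(Yg_1,\dots,Yg_n)$, where the $g_i$ are independent standard Gaussian vectors and $\Phi$ is a matrix-valued Borel function with $\|\Phi\|\le1$. It is defined for $Y$ with any number of columns, and it depends only on $YY^\top$.

\begin{lemma}[Resampling]\label{lem:resample}
Let $R+2\le D\le d$ with $D-R$ even, and let $0<\eta<1$. There are a Borel function $\chi$ on $\R^{D\times R}$ and an $R$-blind measure $\nu$ on $\R^{D\times D}$ with the following properties. Both are supported on matrices of spectral norm at most $2$, and
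\[
\sup|\chi|\le\Gamma\eta^{-1/(8d)},\qquad\|\nu\|_1\le\Gamma\eta^{-1/(8d)}.
\]
Every $n$-sample function $F$ with $n\le2^d$ satisfies, for all $Y\in\R^{D\times D}$,
\[
\Big\|F(Y)-\int F(YG)\chi(G)\,dG-\int F(YE)\,d\nu(E)\Big\|\le\eta/2 .
\]
\end{lemma}

Thus, if the integral against $\nu$ is small, $F(Y)$ is close to a signed average of a function of the $R$ vectors $YG$. The weights $\chi$ do not depend on $F$, so their size does not compound from level to level.

Now fix a tester with $M$ bits and $K^k$ steps, each of which reads three unlabeled vectors. For an interval $I$ of steps, let $F_I(Y)$ be its transition matrix over $I$ when the vectors are drawn from $\mathcal N(0,YY^\top)$. For $0\le j\le k$, put
\[
F_I^{j}=F_I\circ\Mask_1\circ\cdots\circ\Mask_j,\qquad\eta_j=\rho^{2^{-j-1}}.
\]
For fixed $S_1,\dots,S_j$, averaging over the mask vectors shows that $F_I^j$ is a $3|I|$-sample function. Note that $3K^k\le2^d$. Let $\chi_j$ and $\nu_j$ be given by Lemma~\ref{lem:resample} with $D=d_j$ and $\eta=\eta_j$.

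\begin{lemma}[One factor of $K$ per mask]\label{lem:induction}
For $0\le j\le k$, every interval $I$ of $K^j$ steps, and every fixed $Y\in\R^{d_j\times d_j}$ with $\|Y\|_{\op}\le3$,
\[
\E_{S_1,\dots,S_j}\Big\|F_I^j(Y)-\int F_I^j(YG)\chi_j(G)\,dG\Big\|\le\eta_j .
\]
\end{lemma}

At level $k$, the whole computation is expressed through $R$ vectors. These are too few to remove the last mask, and we obtain the following theorem.

\begin{theorem}[Indistinguishability]\label{thm:test}
Consider a tester with $M$ bits and at most $K^k$ steps. Let $P_z$ be its acceptance probability on independent vectors from $\mathcal N(0,Y_zY_z^\top)$, averaged over $S_1,\dots,S_{k+1}$. Then $|P_0-P_1|\le2^{-d-1}$.
\end{theorem}

\begin{theorem}[Memory--sample lower bound]\label{thm:main}
There are absolute constants $C$ and $q_0$ with the following property. Let $q_0\le q\le d$, and let words have $b=d^C\lfloor\log q\rfloor$ bits. Consider any one-pass learner that has at most $d^2/q$ words of memory and runs for at most $q^{(\log q)/100}$ steps. Let $f$ be its output. With expectations over the instance, the data and the learner:
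\begin{enumerate}
\item[(i)] On the linearly separable classes \eqref{eq:classes}, $\ \E\,\AUC(f)\le\frac12+2^{-d}$.
\item[(ii)] On the same classes with equal priors, a classifier $f$ has expected error at least $\frac12-2^{-d}$.
\item[(iii)] On the regression instance, with three labeled examples per step, $\ \E(f(x)-y)^2\ge1-2/d$. The zero predictor has error $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We turn the learner into a tester. For each incoming vector $v$, the tester chooses the label $y$ itself and gives the learner $x=v+y\rho^{k+2}e$. When $z=0$, this is exactly our instance. When $z=1$, we have $x=Y_1(g,\,g'+\rho y)$ with an extra standard Gaussian scalar $g'$. The tester uses one more step to evaluate $f$ on fresh examples. By \eqref{eq:param}, Theorem~\ref{thm:test} applies.

For (i), the last step accepts if $f(x^p)>f(x^n)$ and breaks ties with a fair coin. Then $P_0=\E\,\AUC(f)$. When $z=1$, the two classes are within total variation distance $\rho$, so $P_1\le\frac12+\rho$. Since $\rho\le 2^{-d-1}$, claim (i) follows. Claim (ii) follows from (i), because a $\pm1$-valued $f$ has balanced error $1-\AUC(f)$.

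For (iii), the last step accepts with probability $\min\{(f(x)-y)^2,d\}/d$. When $z=1$, the fresh pair $(x,y)$ is within total variation distance $\rho$ of a pair in which $x$ is independent of $y\sim\mathcal N(0,1)$. Since the Gaussian is symmetric and unimodal, every constant $c$ satisfies
\[
\E\min\{(c-y)^2,d\}\ge\E\min\{y^2,d\}\ge1-\E y^4/(4d)\ge 1-1/d.
\]
Hence, on our instance, $\E(f(x)-y)^2\ge dP_0\ge1-1/d-d2^{-d}\ge1-2/d$.
\end{proof}

\begin{remark}
Taking $q=d^\epsilon$ shows that $d^{2-\epsilon}$ words require more than $d^{\epsilon^2(\log d)/100}$ examples, for large $d$. Taking $\log q$ to be a large multiple of $\sqrt{\log d}$ shows that any learner with sample complexity $\mathrm{poly}(d,b)$ needs $d^2/2^{O(\sqrt{\log d})}$ words.
\end{remark}

\section{Discussion}

\subsection{Consequences for Stochastic AUC Methods}
The square pairwise loss $(1-f(x^p)+f(x^n))^2$, used in \cite{gao,ying,shi}, is at least $1$ on every tied or misordered pair. On our instances it vanishes for $f=\langle w^*,\cdot\rangle/2$. By Theorem~\ref{thm:main}, its expectation stays at least $\frac12-2^{-d}$ for every learner covered there. So the obstruction is already present when this convex surrogate is minimized to constant accuracy.

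The theorem places no restriction on the form of $f$. Kernels, random features, sketched preconditioners and unlabeled examples therefore cannot remove the obstruction within the stated budgets. The theorem is consistent with the $O(1/t)$ rate of \cite{shi}, whose constant contains the norm of the target and the inverse of the regularization parameter.

\subsection{Limitations}
Our lower bound is quasi-polynomial, and we do not know whether an exponential bound holds. The word length is a large polynomial in $d$, so the condition number $\kappa$ is exponentially large. We rule out $\mathrm{poly}(d,\log\kappa)$ examples, but we do not prove the $\kappa^{\Omega(1)}$ bound conjectured in \cite{ssv}. The result concerns fresh examples, and says nothing about repeated passes over a stored data set. The constants are large, so the statement is asymptotic.

\section{Conclusion}
We have shown that a one-pass learner cannot combine strongly subquadratic memory with a polynomial sample complexity for AUC optimization, halfspaces or linear regression. This holds even for noiseless Gaussian data. Some dependence on conditioning beyond a polylogarithmic one is therefore unavoidable for every small-memory method. Determining that dependence for polynomially bounded condition numbers remains open.

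\appendix
\section{Detailed Proof of the Lower Bound}

Throughout, $\gamma$ is the standard Gaussian density on the matrix space at hand. In all dimensions that occur, $\Gamma^{-1}\le\mathrm{vol}(\Ball)\le6$.

\subsection{Proof of Lemma~\ref{lem:pieces}}

A \emph{cell} is a set $X_0+\Ball\Lambda$ with $\Lambda$ invertible and $\|\Lambda\|_{\op}\le1$. Its volume is $\mathrm{vol}(\Ball)|\det\Lambda|^n$.

We remove pieces greedily, as long as the remaining part $\psi'$ has mass greater than $\tau$. Define the score of a cell as its $\psi'$-mass divided by $|\det\Lambda|^{n-\theta}$. The score is at most $6|\det\Lambda|^\theta$, and some cell with $\Lambda=I$ has score greater than $\tau$. Choose a cell $X_i+\Ball\Lambda_i$ whose score is at least half of the supremum. Let $\psi_i$ be the restriction of $\psi'$ to it, and subtract $\psi_i$ from $\psi'$. Then $6|\det\Lambda_i|^\theta\ge\tau/2$, which is (a). Each piece has mass at least $(\tau/2)(\tau/12)^{(n-\theta)/\theta}$, so the process ends.

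Now consider (b). If $\|\Lambda\|_{\op}\le1$, then $\|\Lambda\Lambda_i\|_{\op}\le1$. The choice of the cell therefore gives
\[
\Pr[H\in H_0+\Ball\Lambda]\le2|\det\Lambda|^{n-\theta}\qquad\text{for every cell }H_0+\Ball\Lambda.
\]
Take $\Lambda=(I+WW^\top)^{-1/2}$, so that $\det\Lambda=1/\Delta(W)$. Let $\tilde H=H+U\Lambda$, where $U$ is uniform on $\Ball$ and independent of $H$. Then $\tilde H$ lies in $2\Ball$ and has density at most $2\Delta(W)^\theta/\mathrm{vol}(\Ball)$. Since $|U\Lambda W|\le1$, we have $|\tilde H'W-\Xi|^2\le2|H'W-\Xi|^2+2$. Hence
\begin{align*}
\E e^{-|H'W-\Xi|^2/4}&\le e^{1/4}\,\E e^{-|\tilde H'W-\Xi|^2/8}\\
&\le\Gamma\Delta(W)^\theta\int_{\R^{n\times p}}e^{-|X|^2/8-|X'W-\Xi|^2/8}\,dX\ \le\ \Gamma\Delta(W)^{\theta-m}.
\end{align*}
Here a prime selects the same $m$ rows. The last integral is largest at $\Xi=0$, where it equals $(8\pi)^{np/2}\Delta(W)^{-m}$.\qed

\subsection{Two Auxiliary Estimates}

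Let $B\le a\le m/30$ and $m+a\le d$. For $W\in\R^{a\times B}$ and $T\in\R^{a\times m}$, put $k_W(T)=\exp(-|T^\top W|^2/4)$.

\begin{lemma}\label{lem:aux}
(a) $\int_{\R^{a\times B}}\Delta(W)^{-2a}\,dW\le\Gamma$.

(b) Let $H$ be a random element of $\Ball\subset\R^{(m+a)\times B}$, with first $m$ rows $H_A$ and last $a$ rows $H_V$. Suppose that $\E\exp(-|H_AW^\top-\Xi|^2/4)\le\Gamma\Delta(W)^{-4m/5}$ for all $W,\Xi$. Put $h(T,W)=\E e^{\ii\langle W,H_V-TH_A\rangle}$. Then every finite positive measure $\mu'$ on $\Ball\subset\R^{a\times m}$ satisfies
\[
\int|h(T,W)|\,d\mu'(T)\le\Gamma\Delta(W)^{m/10}\Big(\iint k_W(T_1-T_2)\,d\mu'(T_1)\,d\mu'(T_2)\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
(a) Let $G$ be a standard Gaussian $B\times2a$ matrix. Then $\Delta(W)^{-2a}=\E e^{-|WG|^2/2}$, so the integral equals $(2\pi)^{aB/2}\,\E\det(GG^\top)^{-a/2}$. By Gram--Schmidt, the determinant is a product of independent chi-square variables with $2a,\dots,2a-B+1$ degrees of freedom. Each has at least $a+1$ degrees of freedom, so its moment of order $-a/2$ is at most $\Gamma$.

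(b) For $\xi\in\R^{m\times B}$, define
\[
f(\xi)=\E\, e^{\ii\langle W,H_V\rangle+|H_A|^2/2-\ii\langle\xi,H_A\rangle},\qquad
\omega(\xi)=\exp\big(-|\xi(I+W^\top W)^{-1/2}|^2/2\big).
\]
Then $h(T,W)=(\gamma*f)(T^\top W)$. Let $\lambda$ be the image of $\mu'$ under $T\mapsto T^\top W$. By Cauchy--Schwarz,
\[
\int|h|\,d\mu'\le\int|f|\,(\gamma*\lambda)\le\Big(\int|f|^2\omega\Big)^{1/2}\Big(\int(\gamma*\lambda)^2/\omega\Big)^{1/2}.
\]
For the first factor, expand the square with an independent copy $\bar H$ and use $|H_A|\le1$. This gives
\[
\int|f|^2\omega\le\Gamma\Delta(W)^m\,\E e^{-|(H_A-\bar H_A)(I+W^\top W)^{1/2}|^2/2}\le\Gamma\Delta(W)^m\,\E e^{-|(H_A-\bar H_A)W^\top|^2/4}\le\Gamma\Delta(W)^{m/5}.
\]
For the second factor, take $\xi_1,\xi_2$ in the support of $\lambda$, with midpoint $\bar\xi$. Since $\mu'$ lives on $\Ball$, we have $|\bar\xi(I+W^\top W)^{-1/2}|\le1$. So
\[
1/\omega(\xi)\le e^{(1+|\xi-\bar\xi|)^2/2}\le e^{3/2+3|\xi-\bar\xi|^2/4},\qquad
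\gamma(\xi-\xi_1)\gamma(\xi-\xi_2)\le e^{-|\xi-\bar\xi|^2-|\xi_1-\xi_2|^2/4}.
\]
The product of these two bounds has integral at most $\Gamma e^{-|\xi_1-\xi_2|^2/4}$ in $\xi$. Integrating in $\xi_1$ and $\xi_2$ against $\lambda$ proves (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mask}}

Assume that $\|\nu\|_1=1$. We apply Lemma~\ref{lem:pieces} twice, both times with $\theta=m/5$ and $\tau=2^{-M}\rho$. If a resulting matrix $\Lambda_i$ has $r$ singular values below $\rho^{1/4}$, then $\rho^{rm/20}\ge\tau/12$. Therefore
\begin{equation}\label{eq:rank}
r\le\frac{20(M+L+4)}{mL}\le\frac R2 .
\end{equation}

\paragraph{Step 1: decomposing the initial state.}
Let $s(S)$ be the first row that attains the norm in the statement. For each state $s$, apply Lemma~\ref{lem:pieces} to the indicator of $\{S^\top:S\in\Ball,\ s(S)=s\}\subset\R^{m\times a}$. The remainders have total mass at most $\rho$, so they contribute at most $\Gamma\rho$ to the expectation.

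It now suffices to bound the expectation conditionally on one piece. On a piece, $s$ is fixed and $S=S_0+\Lambda T$. The law $\mu$ of $T$ is supported on $\Ball$ and satisfies
\begin{equation}\label{eq:spread}
\E\exp(-|T^\top W-\Xi|^2/4)\le\Gamma\Delta(W)^{-4m/5}\qquad\text{for all }W,\Xi.
\end{equation}
By \eqref{eq:rank}, there is an orthogonal projection $P$ of corank at most $R/2$ with $\|\Lambda^{-1}P\|_{\op}\le\rho^{-1/4}$.

Let $\psi$ range over the positive and negative parts of the entries in row $s$ of $\Psi(A,S_0A+\Lambda V)$. These are $2^{M+1}$ nonnegative functions of $(A,V)$, and their sum is at most $1$. Write
\[
\varphi_\psi(T,U)=\int\psi(A,TA+U)\,dA .
\]
We must prove that
\begin{equation}\label{eq:goal}
\E_T\sum_\psi\Big|\int\varphi_\psi(T,\Lambda^{-1}Z)\,d\nu(Z)\Big|\le\Gamma\rho^{1/2}.
\end{equation}

\paragraph{Step 2: densities of $TA$.}
Let $T_1,\dots,T_4$ be independent with law $\mu$. Define
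\[
J_W(A)=\iint\Big|\E\big[k_W(T_1-T_2)\,e^{\ii\langle W_1,T_1A\rangle+\ii\langle W_2,T_2A\rangle}\big]\Big|\,dW_1\,dW_2 .
\]
By Fourier inversion, $J_W(A)$ bounds the density of $(T_1A,T_2A)$ under the weighted measure $k_W(T_1-T_2)\,d\mu\,d\mu$. We claim that
\begin{equation}\label{eq:J}
\|J_W\|_{L^2(\Ball)}\le\Gamma\Delta(W)^{-2m/5}.
\end{equation}

Fix $W_1$ and $W_2$. Since $\mathbf 1_{\Ball}\le\Gamma\gamma$, the squared $L^2(\Ball)$ norm of the integrand is at most
\[
\Gamma\,\E\big[k_W(T_1-T_2)\,k_W(T_3-T_4)\,\zeta\big],\qquad
\zeta=\exp\big(-|(T_1-T_3)^\top W_1+(T_2-T_4)^\top W_2|^2/2\big).
\]
All three factors lie in $[0,1]$. So Cauchy--Schwarz and independence bound the expectation by $\E[k_W(T_1-T_2)]\,(\E\zeta)^{1/2}$. By \eqref{eq:spread}, we have $\E k_W(T_1-T_2)\le\Gamma\Delta(W)^{-4m/5}$. Applying \eqref{eq:spread} once to $T_1$ and once to $T_2$, and taking the geometric mean, gives $\E\zeta\le\Gamma(\Delta(W_1)\Delta(W_2))^{-2m/5}$. The integrand therefore has $L^2(\Ball)$ norm at most
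\[
\Gamma\Delta(W)^{-2m/5}\big(\Delta(W_1)\Delta(W_2)\big)^{-m/10}.
\]
Minkowski's inequality and Lemma~\ref{lem:aux}(a) now give \eqref{eq:J}.

Taking $W=0$ shows that $TA$ has density at most $J_0(A)^{1/2}$. Hence, by Cauchy--Schwarz, every bounded Borel function $\psi'$ satisfies
\begin{equation}\label{eq:L2}
\E_T\int_{\Ball}|\psi'(A,TA+U)|\,dA\le\Gamma\Big(\int_{|A|\le1,\ |V-U|\le1}|\psi'(A,V)|^2\,dA\,dV\Big)^{1/2}.
\end{equation}

\paragraph{Step 3: decomposing the final state.}
Partition the $(A,V)$-space $\R^{(m+a)\times B}$ into cubes of diameter $1$. Only finitely many cubes matter for $|Z|\le\rho$, and we discard the others. Apply Lemma~\ref{lem:pieces} to the restriction of each $\psi$ to each cube.

The sum of all remainders is at most $1$ pointwise, and it has mass at most $2\rho$ in each cube. The region in \eqref{eq:L2} meets at most $\Gamma$ cubes. So the remainders contribute at most $\Gamma\rho^{1/2}$ to \eqref{eq:goal}.

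Index all the other pieces by $i$. The piece $\psi_i$ has mass $\sigma_i$ and lies in the cell $(A_i;V_i)+\Ball\Lambda_i$, and $\sum_i\psi_i\le1$. Its normalized variable $H$ satisfies the hypothesis of Lemma~\ref{lem:aux}(b). Let $h_i$ be the corresponding function $h$. By \eqref{eq:rank}, there is an orthogonal projection $Q_i$ of corank at most $R/2$ with $\|Q_i\Lambda_i^{-1}\|_{\op}\le\rho^{-1/4}$.

\paragraph{Step 4: each piece is smooth in the remaining directions.}
Lemma~\ref{lem:aux} with $\mu'=\mu$, together with \eqref{eq:spread}, shows that $(1+|W|)\,|h_i(T,W)|$ is integrable in $W$ for $\mu$-almost every $T$. For such $T$, the variable $H_V-TH_A$ has a bounded continuous density $p_{i,T}$. This density vanishes outside $2\Ball$, and its Lipschitz constant is at most $\int|W|\,|h_i(T,W)|\,dW$.

The function $\varphi_{\psi_i}(T,\cdot)$ is a density of $V-TA$ under the measure $\psi_i\,dA\,dV$. For almost every $U$, it therefore equals
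\[
\varphi_i(T,U):=\sigma_i\,|\det\Lambda_i|^{-a}\;p_{i,T}\big((U-V_i+TA_i)\Lambda_i^{-1}\big).
\]
Both functions are continuous maps from $U$ to $L^1(\mu)$. For $\varphi_{\psi_i}$, this follows from \eqref{eq:L2} and the continuity of translation in $L^2$. For $\varphi_i$, it follows from the Lipschitz bound. So for \emph{every} $U$ they agree $\mu$-almost surely, and by Fubini's theorem we may use $\varphi_i$ in \eqref{eq:goal}.

By \eqref{eq:blind},
\[
\int\varphi_i\big(T,\Lambda^{-1}(Z-PZQ_i)\big)\,d\nu(Z)=0 .
\]
It remains to show that, for each fixed $Z\in\rho\Ball$ and $U=\Lambda^{-1}Z$,
\begin{equation}\label{eq:sum}
\sum_i\E_T\big|\varphi_i(T,U)-\varphi_i(T,U-\Lambda^{-1}PZQ_i)\big|\le\Gamma\rho^{1/2}.
\end{equation}
The two arguments of $p_{i,T}$ differ by $\Lambda^{-1}PZQ_i\Lambda_i^{-1}$, whose norm is at most $\rho^{1/2}$. So the difference vanishes unless $T$ lies in
\[
\mathcal T_i=\{T\in\Ball:\ |(U-V_i+TA_i)\Lambda_i^{-1}|\le3\}.
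\]
We drop the pieces for which $\mathcal T_i$ is empty. Let $\mu_i$ be $|\det\Lambda_i|^{-a}$ times the restriction of $\mu$ to $\mathcal T_i$. By the Lipschitz bound and Lemma~\ref{lem:aux}(b), the left side of \eqref{eq:sum} is at most
\begin{equation}\label{eq:almost}
\Gamma\rho^{1/2}\int\Delta(W)^{1+m/10}\sum_i\sigma_i\,c_i(W)^{1/2}\,dW,\qquad c_i(W)=\iint k_W(T_1-T_2)\,d\mu_i\,d\mu_i .
\end{equation}

\paragraph{Step 5: summing over the pieces.}
Take any point $(A,V)$ with $\psi_i(A,V)>0$. It lies in the $i$th cell, so every $T\in\mathcal T_i$ satisfies $|(U-V+TA)\Lambda_i^{-1}|\le5$. This has two consequences.

First, $|V-U|\le6$, because $|A|\le1$ and $\|\Lambda_i\|_{\op}\le1$. Second, for $T\in\mathcal T_i$ the matrix $TA$ lies in the set $V-U+5\Ball\Lambda_i$, whose volume is at most $\Gamma|\det\Lambda_i|^a$. The density bound of Step 2 then gives $c_i(W)\le\Gamma J_W(A)$.

Average the square root of this inequality against $\psi_i$, and use $\sum_i\psi_i\le1$. By H\"older's inequality and \eqref{eq:J},
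\[
\sum_i\sigma_i\,c_i(W)^{1/2}\le\Gamma\int_{|A|\le1,\ |V-U|\le6}J_W(A)^{1/2}\,dA\,dV\le\Gamma\Delta(W)^{-m/5}.
\]
Thus \eqref{eq:almost} is at most $\Gamma\rho^{1/2}\int\Delta(W)^{1-m/10}\,dW$. Since $m/10-1\ge2a$, Lemma~\ref{lem:aux}(a) proves \eqref{eq:sum}.\qed

\subsection{Proof of Lemma~\ref{lem:resample}}

We take $\nu=\alpha-\beta$. The measure $\alpha$ approximately reproduces $F(Y)$. The measure $\beta$ lives on matrices of rank at most $R$, and it has the same Fourier transform as $\alpha$ at all frequencies of rank at most $R$.

\paragraph{The measure $\alpha$.}
Put $n_0=2^d$, $r=16d^3$ and $h=\eta^{1/r}/(8\sqrt{n_0})$. Let $H$ be a random symmetric $D\times D$ matrix with density proportional to $(1-|H|^2)_+^{4d^2}$. Let $O$ be an independent Haar orthogonal matrix. Define
\[
\alpha=\sum_{l=1}^r(-1)^{l-1}\binom rl\,\mathrm{Law}\Big(\big(I+\tfrac{lh}{r}H\big)^{1/2}O\Big).
\]
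This measure is invariant under orthogonal multiplication on either side. It satisfies $\|\alpha\|_1\le2^r$, and it lives on matrices of spectral norm at most $2$.

Fix $H$, and let $f(t)=F(Y(I+tH)^{1/2})$. Then $f(t)$ is the integral of $\Phi(Yg_1,\dots,Yg_n)$ against $n$ Gaussian densities with covariance $I+tH$. These densities are analytic in $t$. A one-dimensional Gaussian density with complex variance $v$, $\mathrm{Re}\,v>0$, has $L^1$ norm $(1+(\mathrm{Im}\,v/\mathrm{Re}\,v)^2)^{1/4}$.

Suppose that the complex number $t$ is within $1/(4\sqrt{n_0})$ of $[0,h]$. The eigenvalues $v$ of $I+tH$ then satisfy $\mathrm{Re}\,v\ge1/2$ and $\sum(\mathrm{Im}\,v)^2\le1/(16n_0)$. So $\|f(t)\|\le2$. Cauchy's estimate gives $\|f^{(r)}\|\le2\,r!\,(4\sqrt{n_0})^r$ on $[0,h]$.

Up to sign, $\int F(YE)\,d\alpha(E)-F(Y)$ is the expected $r$th finite difference of $f$ with step $h/r$. Hence
\begin{equation}\label{eq:alpha}
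\Big\|\int F(YE)\,d\alpha(E)-F(Y)\Big\|\le2(4\sqrt{n_0}\,h)^r\le\eta/2 .
\end{equation}

\paragraph{The function $\chi$.}
Let $p(\Theta)$ be the signed density, under $\alpha$, of the upper left $R\times R$ block $\Theta$ of $EE^\top$. The corresponding block of $H$ has density proportional to $(1-|\cdot|^2)_+^{s}$ for some $s\in[4d^2,5d^2]$. So $p$ is of class $C^{3d^2}$, is invariant under orthogonal conjugation, and vanishes unless $|\Theta-I|\le h$. Its derivatives of order at most $d^2$ are bounded by
\[
\Gamma h^{-2d^2}\le\Gamma\eta^{-1/(8d)}.
\]

The image of Lebesgue measure on $\R^{R\times R}$ under $G_1\mapsto G_1G_1^\top$ has density $c_R(\det\Theta)^{-1/2}$ on the positive definite matrices, where $\Gamma^{-1}\le c_R\le\Gamma$. This is the Wishart Jacobian \cite[Section~2.1]{muirhead}. Put
\[
u(\Theta)=p(\Theta)(\det\Theta)^{1/2}/c_R .
\]
The function $u$ has the same support, smoothness, invariance and derivative bounds as $p$.

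Let $\ell=(D-R)/2$. Let $\mathcal D$ be the differential operator with constant coefficients on symmetric matrices defined by
\[
\mathcal D\,e^{-\mathrm{tr}(\Omega\Theta)}=\pi^{-R\ell}(\det\Omega)^\ell\,e^{-\mathrm{tr}(\Omega\Theta)}\qquad(\Omega\text{ symmetric}).
\]
It has order $R\ell\le d^2$, and the absolute values of its coefficients sum to at most $\Gamma$. Define $\chi(G)=(\mathcal Du)(G^\top G)$. This function has the required support and size. We claim that
\begin{equation}\label{eq:gg}
\int_{\R^{2\ell\times R}}(\mathcal Du)(\Theta+G_2^\top G_2)\,dG_2=u(\Theta).
\end{equation}

To see this, apply Fourier inversion to $e^{\mathrm{tr}\,\Theta}u(\Theta)$. This writes $u$ as a superposition of the functions $e^{-\mathrm{tr}(\Omega\Theta)}$, with $\Omega=I+\ii\Xi$ and $\Xi$ real symmetric. Since $u$ is compactly supported and of class $C^{3d^2}$, the superposition still converges absolutely after $\mathcal D$ is applied. For each such function, \eqref{eq:gg} is the Gaussian integral
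\[
\int e^{-\mathrm{tr}(\Omega G_2^\top G_2)}\,dG_2=\pi^{R\ell}(\det\Omega)^{-\ell}.
\]
Fubini's theorem gives \eqref{eq:gg} for $u$.

\paragraph{The measure $\beta$.}
Let $\beta$ be the image of the product of $\chi(G)\,dG$ and Haar measure under $(G,O)\mapsto E=[\,G\ \ 0\,]\,O$. It is invariant under orthogonal multiplication on either side, and
\[
\int F(YE)\,d\beta(E)=\int F(YG)\chi(G)\,dG .
\]
Together with \eqref{eq:alpha}, this proves the approximation in the lemma. The bounds on the support and size of $\nu=\alpha-\beta$ are immediate.

It remains to show that $\nu$ is $R$-blind. Let $G_1$ be the first $R$ rows of $G$. By \eqref{eq:gg}, the signed density of $G_1$ is $u(G_1^\top G_1)=u(G_1G_1^\top)$. Hence, under $\beta$, the block $\Theta=G_1G_1^\top$ has density $p$, just as it does under $\alpha$.

Let $\Xi$ have rank at most $R$. By left invariance, we may assume that only its first $R$ rows are nonzero. By right invariance, we may replace $e^{\ii\langle\Xi,E\rangle}$ by $\E_Oe^{\ii\langle\Xi,EO\rangle}$, which depends on $E$ only through $\Theta$. So its integrals against $\alpha$ and $\beta$ agree.\qed

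\subsection{Proof of Lemma~\ref{lem:induction}}

We use induction on $j$. Suppose first that $j=0$. Then $F_I^0(YE)$ is an average, over $g\in\R^{d_0\times3}$, of bounded functions of $Eg$. Since $R\ge3$, its integral against $\nu_0$ is zero by \eqref{eq:blind}. Lemma~\ref{lem:resample} gives the claim.

Assume the claim for some $j<k$. Let $I$ have $K^{j+1}$ steps, and split it into consecutive intervals $I_1,\dots,I_K$ of $K^j$ steps. Write
\[
F_l=F^j_{I_l},\qquad\tilde F_l(X)=\int F_l(XG)\chi_j(G)\,dG,\qquad\tilde F=\tilde F_1\cdots\tilde F_K .
\]
Examples are independent, so $F_I^j=F_1\cdots F_K$.

Fix $Y\in\R^{d_{j+1}\times d_{j+1}}$ with $\|Y\|_{\op}\le3$. For $E$ in the support of $\nu_{j+1}$, put $X_E=\Mask_{j+1}(YE)$. This matrix is independent of $S_1,\dots,S_j$, and $\|X_E\|_{\op}\le3$ by \eqref{eq:norms}. By Lemma~\ref{lem:resample}, it suffices to prove that
\begin{equation}\label{eq:step}
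\E\Big\|\int F_I^j(X_E)\,d\nu_{j+1}(E)\Big\|\le\eta_{j+1}/2 .
\end{equation}
Each of $\sup|\chi_j|$, $\|\tilde F_l\|$ and $\|\nu_{j+1}\|_1$ is at most $\Gamma\eta_j^{-1/(8d)}$. Since $K+1\le d$, a product of at most $K+1$ such factors is at most $\Gamma\eta_j^{-1/8}$.

\paragraph{Replacing each block by $R$ vectors.}
Replace the factors $F_l$ by $\tilde F_l$ one at a time, and apply the induction hypothesis at $X_E$. This gives
\begin{equation}\label{eq:replace}
\E\Big\|\int(F_I^j-\tilde F)(X_E)\,d\nu_{j+1}(E)\Big\|\le\Gamma\eta_j^{7/8}.
\end{equation}

\paragraph{Applying the mask.}
Fix $S_1,\dots,S_j$. Put $m=m_{j+1}$, $a=d_{j+1}$ and $S=S_{j+1}$. Concatenate the $K$ integration variables in $\tilde F$ into a $d_j\times B$ matrix. Call its first $m$ rows $A$ and its last $a$ rows $G'$. Then
\[
\tilde F(X_E)=\iint\Psi_{G'}(A,\,SA+\rho YEG')\,dA\,dG',\qquad
\Psi_{G'}(A,V)=\prod_{l=1}^K\chi_j\binom{A_l}{G'_l}\,F_l\binom{A_l}{V_l},
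\]
where the subscript $l$ on $A$, $V$ and $G'$ selects the $l$th group of $R$ columns. The function $\Psi_{G'}$ depends neither on $S$ nor on $E$. Its norm is at most $(\sup|\chi_j|)^K$, and it vanishes unless $|A|^2+|G'|^2\le4B\le d$.

Fix $G'$, and divide $A$ and $V$ by $6\sqrt d$. The Jacobian is at most $\Gamma$. After this rescaling, $A$ lies in $\Ball$, and the hidden matrix is
\[
Z=\frac{\rho YEG'}{6\sqrt d},\qquad |Z|\le\rho .
\]
The image of $\nu_{j+1}$ under $E\mapsto Z$ is $R$-blind. By \eqref{eq:param}, Lemma~\ref{lem:mask} applies. Integrating its conclusion over $G'$ gives
\begin{equation}\label{eq:masked}
\E\Big\|\int\tilde F(X_E)\,d\nu_{j+1}(E)\Big\|\le\Gamma\eta_j^{-1/8}\rho^{1/2}\le\Gamma\eta_j^{7/8}.
\end{equation}

The factors $\Gamma$ in \eqref{eq:replace} and \eqref{eq:masked} do not depend on $j$ or on $L$. Since $2^{k+1}\le d$, we have $\eta_j\le2^{-L/d}$. So, for a large enough absolute constant $C$ in $L=d^C$,
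\[
2\Gamma\eta_j^{7/8}\le\eta_j^{1/2}/2=\eta_{j+1}/2 .
\]
This proves \eqref{eq:step}.\qed

\subsection{Proof of Theorem~\ref{thm:test}}

Add idle steps so that the whole run $I$ has exactly $K^k$ steps. Put $m=d_k-1$ and $S=S_{k+1}\in\R^{1\times m}$. Apply Lemma~\ref{lem:induction} with $j=k$ and $Y=\Mask_{k+1}(z)$. In expectation, $F_I(Y_z)$ is then within $\eta_k$ of
\[
\tilde F_z=\iint F_I^k\binom{A}{SA+\rho zg}\,\chi_k\binom{A}{g}\,dA\,dg,\qquad A\in\R^{m\times R},\ g\in\R^{1\times R}.
\]
For almost every $A$, we have $SA+\rho g=(S+\rho gA^+)A$, where $A^+$ is the pseudoinverse. Translating the uniform distribution on the unit ball of $\R^m$ by a vector $v$ changes it by at most $m|v|$ in total variation distance. Consequently,
\[
\|\E_S(\tilde F_1-\tilde F_0)\|\le\Gamma\eta_k^{-1/8}\rho\int_{\|A\|_{\op}\le2}|A^+|\,dA .
\]
The norm of the $l$th row of $A^+$ is the reciprocal of the distance from the $l$th column of $A$ to the span of the other columns. This span has codimension $m-R+1\ge2$ by \eqref{eq:param}. So the integral is at most $\Gamma$.

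Finally, $\rho\le\eta_k^2$ and $\eta_k\le2^{-L/d}$. For a large enough $C$, we conclude that
\[
|P_0-P_1|\le2\eta_k+\Gamma\eta_k^{15/8}\le3\eta_k\le2^{-d-1}.
\]
This proves the theorem.\qed

\end{document}
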